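# Sampling for Dominant Sentiments Without a Margin: A Threshold at One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

Random samples whose size does not depend on the number of Tweets can restore the frequent nouns of a Tweet universe and approximate their sentiment distributions. Preserving a noun's *dominant* sentiment is harder, because its lead may be tiny. We ask how many Tweets are needed, in the worst case and with no assumption on the leads, to preserve the dominant sentiments of a given fraction of the frequent nouns. The sample may be hand-picked and may contain repetitions. For three sentiments, Tweets of at most $L$ words and frequency threshold $\theta$, one third of these nouns can be preserved with $(3/\theta)(1+\ln L)$ Tweets. A fraction $1/3+\epsilon$ takes $L^{\Theta(\epsilon L/\theta)}$ Tweets, provided that $L$ is large, $\epsilon\ge L^{-1/40}$ and $\theta\ge\exp(-L^{1/100})$. For smaller $\theta$ the upper bound still holds, and we prove a stretched exponential lower bound. Preserving all the dominant sentiments takes $L^{(1+o(1))L/\theta}$ Tweets as $L\to\infty$, uniformly in $\theta\in(0,1)$.

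## 1 Introduction

A reader who is given a sample of Tweets will often draw one conclusion about each popular keyword: that opinion on it is mostly positive, mostly negative or mostly neutral. [Palguna *et al.*, 2015] made the correctness of this conclusion one of three criteria for a representative sample. Their other two criteria, identifying frequent nouns and restoring sentiment distributions, are met by samples whose size depends only on the Tweet length $L$, the frequency threshold $\theta$ and the desired accuracy and confidence. Their bound for the dominant sentiment also depends on the data. In their experiments, a noun with two nearly tied sentiments is reported wrongly in almost 40% of the runs.

Is this a weakness of random sampling, or of samples as such? A sampler that reads the whole universe can get any one noun right with a single Tweet. However, a Tweet casts the same vote on all of its nouns, so helping one noun can harm another. One might still hope that a small, well chosen sample gets most of the frequent nouns right.

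We show that this hope fails, and we determine what each additional correct noun costs. Among the frequent nouns that have a dominant sentiment, the worst-case sample sizes are as follows.

a) Preserving all of them takes $L^{(1+o(1))L/\theta}$ Tweets as $L\to\infty$.

b) One third of them can be preserved with $(3/\theta)(1+\ln L)$ Tweets, all of the same sentiment.

c) Preserving a fraction $1/3+\epsilon$ takes $L^{\Theta(\epsilon L/\theta)}$ Tweets, for large $L$, $\epsilon\ge L^{-1/40}$ and $\theta\ge \exp(-L^{1/100})$. The implied constants are absolute.

Our main result is (c). There can be up to $L/\theta$ frequent nouns, so in this range each noun beyond the first third multiplies the sample size, on average, by a power of $L$. No sample of size polynomial in $L/\theta$ can be guaranteed to do noticeably better than one that expresses the same opinion about everything.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 treats all nouns and Section 5 treats a fraction of them. The longer proofs are collected in the Appendix.

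## 2 Related Work

The sample size bounds of [Palguna *et al.*, 2015] build on sampling for frequent itemsets [Chakaravarthy *et al.*, 2009]; see also [Riondato and Upfal, 2012]. Discrepancy bounds for sparse set systems, now known in the form conjectured by Beck and Fiala [Guo *et al.*, 2026], allow a chosen sample to have smaller errors than a random one. All of these results approximate counts. They decide which of two counts is larger only when the difference exceeds the error.

The closest results concern the integer weights of threshold functions. In $n$ variables, weights $n^{(1/2+o(1))n}$ suffice [Muroga *et al.*, 1961] and may be necessary [Håstad, 1994; Alon and Vu, 1997]. Our result (a) combines their determinant method with a chain of Alon–Vu matrices. These lower bounds require every constraint to hold. For approximation under an arbitrary distribution, [Diakonikolas and Servedio, 2009, Proposition 44] show that error $1/(n+2)$ can require weight $2^{\Omega(n)}$. Exact and approximate weights for sparse inputs are studied in [Long and Servedio, 2013]. Result (c) differs from these in three respects. Almost two thirds of the nouns may fail. Each variable affects only $L$ of the roughly $L/\theta$ nouns. Finally, the dependence on the fraction preserved is matched by an upper bound.

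Our proofs borrow several ideas. Adding equations with random signs, and replacing an equation by opposing inequalities, are devices from the hardness of learning halfspaces [Guruswami and Raghavendra, 2009; Feldman *et al.*, 2009]. Sparse acyclic graphs that keep long paths after many deletions are due to [Erdős *et al.*, 1975] and [Schnitger, 1983], and a random construction appears in [Csóka and Grabowski, 2020]. Lemma 3 is a version of these with an explicit degree bound. Our upper bound starts from a fact familiar from neighborly polytopes [Gale, 1956]: a hyperplane through some vectors of a configuration has at least half of the remaining vectors on one side.

## 3 Problem Formulation

A universe $T$ is a finite multiset of $N$ Tweets. Each Tweet contains at most $L$ nouns and has one of three sentiments, numbered $1,2,3$. A *sample* is a multiset of Tweets from $T$, that is, a possible outcome of sampling with replacement. Our lower bounds therefore also apply to samples without repetitions.

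The *tally* of sentiment $s$ for a noun, in the universe or in a sample, is the number of Tweets of sentiment $s$ that contain the noun. A sentiment is *dominant* if its tally is strictly larger than the other two. Fix $\theta\in(0,1)$. A noun is *$\theta$-frequent* if it occurs in at least $\theta N$ Tweets of $T$. It is *decided* if it is $\theta$-frequent and has a dominant sentiment in $T$. A sample *preserves* a decided noun if the same sentiment is dominant in the sample.

For $\rho\in(0,1]$, let $K_\rho(L,\theta)$ be the least $K$ such that every universe has a sample of at most $K$ Tweets preserving at least a fraction $\rho$ of its decided nouns. Throughout we write
$$M=L/\theta .$$
There are at most $M$ decided nouns [Palguna *et al.*, 2015, Lemma 1].

One point about the earlier bound needs clarifying. As printed, Theorem 2 of [Palguna *et al.*, 2015] gives a sample size that stays bounded when the second sentiment approaches the first. This cannot hold, since in that limit a random sample of fixed size fails with probability at least $1/2$. The slip is in the passage from their Eq. 8 to their Eq. 9. The bound that follows from Eq. 8 diverges as the lead vanishes, so it gives no bound on $K_\rho$.

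## 4 Sampling for All Dominant Sentiments

We begin with two tools that are used throughout. The first produces small samples.

**Lemma 1.** *Let $A$ be a $\{0,\pm1\}$ matrix of rank at most $r$, with at most $\lambda\ge1$ nonzero entries per column.*

*(i) If $\{u\ge0: Au\ge\beta\}$ is nonempty, it contains a point with at most $r$ nonzero coordinates, each at most $r\lambda^{r/2}\|\beta\|_\infty$.*

*(ii) If $u\ge 0$ has at most $s$ nonzero coordinates and $(Au)_j\ge1$, then $(A\lfloor su\rfloor)_j>0$.*

*Proof.* For (i), take a vertex. Its nonzero coordinates solve a system whose matrix is a nonsingular square submatrix of $A$, of order at most $r$. The determinant is a nonzero integer, and Hadamard's inequality bounds the cofactors by $\lambda^{r/2}$. Now apply Cramer's rule. For (ii), rounding changes each coordinate of $A(su)$ by less than $s$. □

The second tool makes the nouns of a constructed universe frequent.

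**Lemma 2.** *Suppose that the nouns of a universe are split into $G$ groups of size at most $g$, where $G\theta<\lfloor L/g\rfloor$. Then one can add Tweets, each a union of groups, so that every noun becomes $\theta$-frequent and the differences between its tallies are unchanged.*

*Proof.* Let $k=\min\{G,\lfloor L/g\rfloor\}$. For every $k$ groups and every sentiment, add the same number of Tweets containing exactly the nouns of those groups. As this number grows, all frequencies tend to $k/G>\theta$. □

A sample may use these *padding* Tweets. They add to each tally an offset that depends only on the sentiment and on the group of the noun. Our lower bounds allow these offsets to be arbitrary.

**Theorem 1.** *For all $L$ and $\theta$, $K_1(L,\theta)\le(2M)^3(2L)^M$. As $L\to\infty$, uniformly in $\theta\in(0,1)$,*
$$K_1(L,\theta)=L^{(1+o(1))L/\theta}.$$

*Proof.* See Appendix 7.2. □

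A dominant sentiment has two rivals. The proof makes each of the two comparisons cost a factor of about $\sqrt L$.

## 5 Sampling for a Fraction of the Dominant Sentiments

One third of the nouns can be preserved cheaply.

**Theorem 2.** *$K_{1/3}(L,\theta)\le(3/\theta)(1+\ln L)$.*

*Proof.* Some sentiment $s$ is dominant for at least a third of the decided nouns. Each of these nouns occurs in at least $\theta N/3$ Tweets of sentiment $s$. Giving every Tweet of sentiment $s$ the weight $3/(\theta N)$ therefore covers these nouns fractionally, with total weight at most $3/\theta$. For sets of size at most $L$, the smallest cover is at most $1+\ln L$ times the smallest fractional cover [Lovász, 1975]. A cover by Tweets of sentiment $s$ preserves all of these nouns. □

To pass one third, we use the two sentiments that are dominant most often. We get a small set of nouns exactly right. We then move in a direction that leaves those nouns unaffected, choosing its sign so as to win half of the others. The work lies in finding such a direction while keeping all multiplicities nonnegative and small.

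**Theorem 3.** *There is an absolute constant $C$ such that, for $L\ge2$, $\theta\in(0,1)$ and $M^{-1/2}\le\epsilon\le2/3$,*
$$\ln K_{1/3+\epsilon}(L,\theta)\le C\epsilon M\ln L .$$

*Proof.* See Appendix 7.3. □

The universe behind Theorem 1 is a chain, which a sampler can break by giving up a few nouns. For a lower bound that matches Theorem 3, we replace the chain by a graph that is hard to break. Below, $H$ is the binary entropy in bits and $[D]=\{1,\dots,D\}$.

**Lemma 3.** *Let $D\ge2$ be a power of two and let $0<\eta<1/2$. There is a graph on $[D]$ of maximum degree $O(\eta^{-2}\ln(1/\eta))$ in which every set of at least $D/2$ vertices contains an increasing path on more than $D^{1-H(\eta)}/8$ vertices.*

*Proof.* See Appendix 7.4. □

**Lemma 4.** *Let $b$ be a sufficiently large integer and $D\ge2$ a power of two, and define $K_0$ by*
$$\ln K_0=\tfrac1{24}\,D^{1-b^{-2/5}}\,b\ln b .$$
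*There is a system of $n$ strict homogeneous linear inequalities, where $bD\le n\le2bD$, with coefficients in $\{0,\pm1\}$ and at most $2n$ variables, such that:*

*(i) each inequality has at most $2b+1$ variables, and each variable is in at most $2b+1$ inequalities;*

*(ii) the system has a solution in positive integers;*

*(iii) every integer vector with entries in $[0,K_0]$ violates at least $n/(4b)$ of the inequalities.*

*Proof.* See Appendix 7.5. □

It remains to turn this small fraction of violations into the loss of almost two thirds of the nouns. Multiplicities cannot be negative, so a slack variable turns each inequality into an equation between two sets of Tweets. A noun is placed in a randomly chosen side of each of many equations. These choices have no effect on its tallies in the universe, where one extra Tweet decides its sentiment. In a small sample they produce noise that hides the extra Tweet.

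**Theorem 4.** *There are absolute constants $c>0$ and $L_0$ such that, for $L\ge L_0$, $\theta\in(0,1)$ and $L^{-1/40}\le\epsilon\le2/3$,*
$$\ln K_{1/3+\epsilon}(L,\theta)\ge c\,\epsilon\, M^{1-L^{-1/100}}\ln L .$$

*Proof.* See Appendix 7.6. □

**Corollary 1.** *For $L\ge L_0$, $L^{-1/40}\le\epsilon\le2/3$ and $\exp(-L^{1/100})\le\theta<1$,*
$$K_{1/3+\epsilon}(L,\theta)=L^{\Theta(\epsilon L/\theta)},$$
*with absolute implied constants.*

*Proof.* In this range $L^{-1/100}\ln M\le1+L^{-1/100}\ln L$ is bounded, and $\epsilon\ge M^{-1/2}$. Apply Theorems 3 and 4. □

## 6 Conclusion

Dominant sentiments can always be preserved by a sample whose size is bounded independently of the number of Tweets and of the leads. For large $L$, however, the worst-case size stops being polynomial in $L/\theta$ at every fixed fraction above one third. Thus some assumption on the data is necessary for every sampling algorithm, random or not. Our hard universes are enormous and their leads are tiny, so we make no claim about typical Twitter data.

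Two ranges are left open. We have not determined the sample size for $0<\epsilon<L^{-1/40}$. Our bounds also need not match when $\theta<\exp(-L^{1/100})$. In particular, for fixed large $L$, fixed $\epsilon\in[L^{-1/40},2/3)$ and $\theta\to0$, they place $\ln K_{1/3+\epsilon}$ between the orders $(1/\theta)^{1-L^{-1/100}}$ and $1/\theta$. A better graph in Lemma 3 would not close this gap, because acyclic graphs of bounded degree cannot keep linear depth under the deletion of a constant fraction of their vertices [Valiant, 1977].

## 7 Appendix: Proofs

### 7.1 Results Used

**(F1)** [Alon and Vu, 1997]. For every $b$ there is an invertible $b\times b$ matrix $B$ with entries $\pm1$ whose inverse has an entry of absolute value at least $R=b^{(1/2-o(1))b}$.

Write $B_j$ for the rows of $B$. After permuting its columns, and permuting and negating its rows, we may assume that for all $y\in\mathbb R^b$
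$$y_1=\sum_{j=1}^b\alpha_j\,B_jy,\qquad \alpha_1\ge\dots\ge\alpha_b\ge0,\qquad\alpha_1\ge R. \tag{1}$$

**(F2)** [Erdős, 1945]. Suppose that each of $J$ independent fair coins adds to a sum either $0$ or a fixed amount that is at least $\zeta>0$. The sum lies in a given half-open interval of length at most $\zeta$ with probability at most $2^{-J}\binom J{\lfloor J/2\rfloor}\le(J+1)^{-1/2}$.

**(F3)** [Vapnik and Chervonenkis, 1971; Blumer *et al.*, 1989]. A family of events of VC dimension at most $V$ has at most $(es/V)^V$ traces on $s\ge V$ points. For an absolute $C'$ and $\gamma\le 1/2$, if $s\ge C'V\gamma^{-2}\ln(1/\gamma)$, then with probability at least $0.9$ the frequencies of all the events among $s$ independent points are within $\gamma$ of their probabilities. Boolean combinations of a bounded number of halfspaces in $\mathbb R^d$ have VC dimension $O(d)$.

**(F4)** [Haussler and Welzl, 1987; Blumer *et al.*, 1989]. Suppose that a family of events has at most $\Pi$ traces on any $2s$ points, and that $s\ge8/p$. The probability that $s$ independent points miss some event of probability greater than $p$ is at most $2\Pi\,2^{-ps/2}$.

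### 7.2 Proof of Theorem 1

**Upper bound.** Suppose that there are $m\le M$ decided nouns. Form a matrix $A$ with a column for each Tweet, and a row for each decided noun and each of its two non-dominant sentiments $s$. If the Tweet contains the noun, the entry is $+1$ when the Tweet has the dominant sentiment and $-1$ when it has sentiment $s$. All other entries are $0$. Then $A\mathbf 1\ge\mathbf 1$. Lemma 1 with $r=2m$ and $\lambda=2L$ gives a sample of at most $(2m)^3(2L)^m$ Tweets that preserves every decided noun. Since $M\ge L$, the bound $(2M)^3(2L)^M$ is $L^{(1+o(1))M}$.

**Lower bound.** Let $b=\lfloor L/\ln L\rfloor$, $k=\lfloor L/(b+3)\rfloor$ and $G=\lceil k/\theta\rceil-3$. Then $bG=(1-o(1))M$ uniformly in $\theta$. We use $G$ ordinary groups of $b+3$ nouns, and a *start* group and a *link* group of two nouns each.

A *signed variable* has a sentiment, and a coefficient $\pm1$ on every noun of one or two groups. It is realized by two types of Tweets of that sentiment. One type contains the nouns with coefficient $+1$, and the other contains those with coefficient $-1$. These Tweets have at most $2(b+3)\le L$ nouns. The *value* of the variable is half the difference between the multiplicities of the two types. We also allow Tweets that are unions of groups.

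In the universe and in any sample, the tally of sentiment $s$ for a noun is then $c_s$ plus the sum of coefficient times value over its variables of sentiment $s$. The offset $c_s$ is the same for all nouns of a group. Conversely, take any rational values and offsets. By adding Tweets that consist of one whole group, we can realize them in a universe, up to a positive scale factor and a common shift of $c_1,c_2,c_3$ in each group. Neither change affects dominance.

For $s\in\{2,3\}$, ordinary group $g$ has a vector $y^{s,g}$ of $b$ signed variables and an input $q^{s,g}$, all of sentiment $s$. The input $q^{s,1}$ is a new variable. For $g>1$, the input $q^{s,g}$ is the variable $y^{s,g-1}_1$. Omitting $g$, put
$$\lambda^s_j=q^s-B_jy^s\quad(j<b),\qquad \mu^s_\pm=-q^s\pm B_by^s .$$
The nouns are listed below. Each group has its own offsets.

| Group | Tallies | Intended dominant sentiment |
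|---|---|---|
| ordinary, one noun for each $j<b$ | $(c_1,\ c_2+\lambda^2_j,\ c_3+\lambda^3_j)$ | 1 |
| ordinary, two nouns | $(c_1,\ c_2+\mu^2_\pm,\ c_3+\lambda^3_1)$ | 2 |
| ordinary, two nouns | $(c_1,\ c_2+\lambda^2_1,\ c_3+\mu^3_\pm)$ | 3 |
| start | $(c_1,\ c_2+q^{2,1},\ c_3)$ | 2 |
| start | $(c_1,\ c_2-q^{2,1},\ c_3)$ | 1 |
| link | $(c_1,\ c_2+y_1^{2,G},\ c_3+q^{3,1})$ | 3 |
| link | $(c_1,\ c_2-y_1^{2,G},\ c_3-q^{3,1})$ | 2 |

In an ordinary group let $\tau^s=c_s-c_1-q^s$. All its nouns have the intended sentiments if and only if, for $s=2,3$,
$$|B_by^s|<\tau^s\qquad\text{and}\qquad B_jy^s>\tau^s+2q^s\quad(j<b). \tag{2}$$
For any $q^s$, we can satisfy (2) by taking $\tau^s=1$, $B_by^s=0$ and $B_jy^s=2q^s+2$.

The start group forces $q^{2,1}>0$, and any positive value is feasible with $c_1=c_2$ and $c_3$ small. The link group forces $q^{3,1}>y_1^{2,G}$, and any such value is feasible with $c_2=c_3$ and $c_1$ small. Choosing the values in order along the chain, we obtain a universe with all the intended sentiments. Since $(G+2)\theta<k$, Lemma 2 makes all its nouns decided.

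Consider a sample that preserves them all. If $q^s>0$, then (1) and (2) give
$$y^s_1\ge(\tau^s+2q^s)\sum_{j<b}\alpha_j-\alpha_b\tau^s\ge Rq^s .$$
Values are multiples of $1/2$, so $q^{2,1}\ge1/2$. Following the chain through sentiment 2 and then through sentiment 3 gives $y_1^{3,G}\ge R^{2G}/2$. Hence the sample has at least $R^{2G}=b^{(1-o(1))bG}=L^{(1-o(1))M}$ Tweets. □

### 7.3 Proof of Theorem 3

For $\epsilon>1/3$ the claim follows from Theorem 1, so let $\epsilon\le1/3$. Put $k=\lceil\epsilon M\rceil$. Since $\epsilon\ge M^{-1/2}$, each of $k$, $M/k$ and $\ln M$ is $O(\epsilon M)$. Call a vector *small* if its $\ell_1$ norm is at most $M^{O(1)}L^{O(k+M/k)}$. It suffices to find a suitable sample whose vector of multiplicities is small.

Suppose that there are $m\ge1$ decided nouns. Choose two sentiments such that the set $F$ of decided nouns dominated by one of them has size $f\ge2m/3$. We use only Tweets of these two sentiments. Let $A$ have a row for each noun in $F$ and a column for each such Tweet. The entry is $0$ if the Tweet does not contain the noun. Otherwise it is $+1$ if the Tweet has the noun's dominant sentiment, and $-1$ if not. A sample with multiplicities $y$ preserves noun $j$ whenever $(Ay)_j>0$.

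We have $\min\{f,f/2+k\}\ge(1/3+\epsilon)m$. By Lemma 1(ii), it is enough to find a small real vector $y\ge0$, with $O(f)$ nonzero coordinates, such that $(Ay)_j\ge1$ for at least $\min\{f,f/2+k\}$ rows.

**Step 1: a base point that reaches every row.** Let $|A|$ be the matrix of absolute values. The vector $x$ with all entries $1/N$ satisfies $Ax>0$, $|A|x\ge(\theta/3)\mathbf 1$ and $\|x\|_1\le1$. By Carathéodory's theorem, a nonnegative vector with at most $2f+1$ nonzero coordinates has the same three properties. Multiply it by $3(2f+1)/\theta$ to obtain $x^0$. This vector is small and $Ax^0>0$. Moreover, every row of $A$ has a nonzero entry in some column $i$ with $x^0_i\ge1$.

**Step 2: a base point of large rank.** Choose $x'\ge0$, supported on linearly independent columns, with $Ax'=Ax^0>0$. If there are fewer than $4k$ such columns, apply Lemma 1(i) to them with $\beta=\mathbf 1$. This gives a small $y$ with $Ay\ge\mathbf 1$, and we are done.

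Otherwise, scale $x'$ so that its $4k$-th largest coordinate is $1$, and let $x''=\min\{x',\mathbf 1\}$ coordinatewise. The vector $u=x'-x''\ge0$ is supported on at most $4k$ columns. It satisfies $Au\ge-Ax''$, and $\|Ax''\|_\infty\le f$. By Lemma 1(i) applied to those columns, we may replace $u$ by a small vector with the same properties. Put
$$x=x^0+x''+u,\qquad I=\{i:x_i\ge1\}.$$
Then $x$ is small, has at most $3f+1$ nonzero coordinates, and satisfies $Ax\ge0$. Let $a_j$ be row $j$ of $A$ restricted to $I$. Every $a_j$ is nonzero, and together they have rank at least $4k$.

**Step 3: a closed set of rows.** Call $J\subseteq F$ *closed* if no $a_j$ with $j\notin J$ lies in the span of $\{a_j:j\in J\}$. The empty set is closed.

Suppose that $J$ is closed and $|J|<2k$. Then some $2k$ of the vectors $a_j$ are linearly independent modulo the span of $J$. Adding any one of them to $J$ and taking the closure adds a nonempty set of rows. These $2k$ sets are pairwise disjoint, so one of them has at most $f/(2k)$ elements. Repeating this step, we reach a closed set $J$ whose vectors $a_j$ have rank at most $2k$, with
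$$2k\le|J|\le2k+f/(2k).$$

**Step 4: half of the other rows.** By Cramer's rule and Hadamard's inequality, the space $\{z\in\mathbb R^I:a_jz=0\text{ for all }j\in J\}$ has a basis of integer vectors with entries at most $L^k$ in absolute value. Combine the basis vectors with independent uniform coefficients from $[f+1]$. Since $J$ is closed, each row outside $J$ vanishes on the result with probability at most $1/(f+1)$.

Hence there is a small integer vector $z$, supported on $I$, such that $(Az)_j=0$ exactly when $j\in J$. Replacing $z$ by $-z$ if necessary, we have $(Az)_j\ge1$ for at least half of the rows outside $J$.

Finally, Lemma 1(i) applied to the rows in $J$ gives a small $v\ge0$, with at most $f$ nonzero coordinates, such that $(Av)_j\ge1$ for $j\in J$. Let
$$y=(\|v\|_1+1)\big(\|z\|_\infty\,x+z\big)+v .$$
This vector is small and has $O(f)$ nonzero coordinates. It is nonnegative because $x_i\ge1$ on $I$. We have $(Ay)_j\ge1$ on $J$ and on every row with $(Az)_j\ge1$. These are at least $|J|+(f-|J|)/2\ge f/2+k$ rows. □

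### 7.4 Proof of Lemma 3

Write $D=2^k$ and $\ell=D^{1-H(\eta)}/8$. We may assume that $\ell\ge1$. A *layering* is a set $X\subseteq[D]$ with $|X|\ge D/4$, together with a labelling $\phi:X\to[\lfloor\ell\rfloor]$. A pair $u<v$ is *bad* for the layering if $u,v\in X$ and $\phi(u)\ge\phi(v)$.

Draw a random pair as follows. Choose one of the $k$ lengths $2,4,\dots,D$ uniformly, and a uniform dyadic interval $I$ of that length. Then choose $u$ uniformly in the left half of $I$ and $v$ uniformly in its right half.

**Every layering has many bad pairs.** For each interval $I$ and each label, call the half of $I$ with fewer points of that label *light* for the label, breaking ties to the left. Let $o_I$ be the number of points of $X\cap I$ that lie in the half that is light for their own label.

A point is determined by its label and by the set of lengths at which it lies in the light half. So at most $\ell\,2^{H(\eta)k}=D/8$ points are light at $\eta k$ or fewer lengths. Therefore $\sum_Io_I>\eta kD/8$, which says that $\mathbb E[o_I/|I|]>\eta/8$.

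Each half of $I$ contains a set of $o_I$ points of $X$ such that the two sets have the same multiset of labels. At least $o_I^2/2$ of the pairs between these sets are bad. So the random pair is bad with probability at least $2\,\mathbb E[(o_I/|I|)^2]>p$, where $p=\eta^2/32$.

**A sparse graph contains a bad pair of every layering.** Let $a$ be an integer and consider any $2aD$ pairs, viewed as a graph. Order $X$ by label, breaking ties by decreasing position, and extend this to an order of $[D]$. Which pairs are bad is determined by $X$ and by the acyclic orientation that this order induces.

An acyclic orientation is determined by its out-degrees, because two distinct orientations with equal out-degrees differ on a directed cycle. The number of traces is thus at most
$$2^D\prod_v(1+\deg v)\le\big(2(1+4a)\big)^D .$$
By (F4), for some $a=O(p^{-1}\ln(1/p))$ there are $aD$ pairs that include a bad pair of every layering. Take these as edges, and delete all edges at vertices of degree above $8a$. There are fewer than $D/4$ such vertices.

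Given a set of at least $D/2$ vertices, remove those vertices from it to obtain a set $X$ with $|X|\ge D/4$. No edge inside $X$ was deleted. Label each $v\in X$ by the largest number of vertices on an increasing path in $X$ that ends at $v$. No edge is bad for this labelling, so some label exceeds $\ell$. □

### 7.5 Proof of Lemma 4

Apply Lemma 3 with $\eta=b^{-9/20}$. For large $b$, the maximum degree is at most $b$, we have $H(\eta)\le b^{-2/5}$, and $R\ge b^{b/3}$ in (F1).

Give each vertex $v$ a variable $q_v$ and two vectors $y_v^+,y_v^-$ of $b$ variables each. Write $y_v=y_v^+-y_v^-$. The inequalities *of $v$* are
$$q_v>0,\qquad B_jy_v>q_v\quad(j\in[b]),\qquad q_v>(y_u)_1\quad(u<v,\ uv\text{ an edge}).$$
Then $(b+1)D\le n\le2bD$, there are $(2b+1)D\le2n$ variables, and (i) holds.

For (ii), go through the vertices in increasing order. Choose $q_v$ large, let $y_v=2q_vB^{-1}\mathbf 1$, and write $y_v$ as a difference of positive rational vectors. At the end, clear denominators.

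For (iii), suppose that a nonnegative integer vector violates fewer than $n/(4b)\le D/2$ inequalities. Then at least $D/2$ vertices have all their inequalities satisfied. They contain an increasing path on $r>D^{1-b^{-2/5}}/8$ vertices. At each vertex of the path we have $q_v\ge1$, and $(y_v)_1\ge Rq_v$ by (1). The edge inequalities then give $(y_v^+)_1\ge R^r>K_0$ at the last vertex. □

### 7.6 Proof of Theorem 4

Throughout, $L$ is sufficiently large. Let $b=\lceil L^{1/40}\rceil$, so that $\epsilon\ge1/b$. Let $C_0$ be the absolute integer constant that appears in Step 4. Let $D$ be the largest power of two with
$$D\le\frac{\epsilon M}{10^4\,C_0\,b},$$
and take the system of Lemma 4. Then
$$n=\Theta(\epsilon M),\qquad M/n=O(b),\qquad n=\Omega(b^{39}). \tag{3}$$
Put $G=\lceil1/\theta\rceil$. We have $G<2/\theta$ and $G\le n$. We construct a universe in which every sample of at most $K_0$ Tweets preserves less than a fraction $1/3+\epsilon$ of the decided nouns.

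**Step 1: from inequalities to equations.** Introduce $n$ new variables, called *signals*. Take $2b^6$ independent random bijections from the inequalities to the signals, and let $\Gamma(e)$ be the set of images of inequality $e$.

Fix a set of inequalities and a set of signals, each of size at least $n/b^3$. The probability that no bijection maps a member of the first set into the second is at most $\exp(-n/b^6)^{2b^6}=\exp(-2n)$. There are at most $4^n$ such pairs of sets. We can therefore fix $\Gamma$ with the following property:

(∗) Every set of at least $n/b^3$ signals meets $\Gamma(e)$ for all but fewer than $n/b^3$ inequalities $e$.

Give each inequality $e$ its own slack variable as well. Write $e$ as a linear form that is required to be positive. Let $P_e$ be the set of its variables with coefficient $+1$. Let $Q_e$ consist of its variables with coefficient $-1$, its slack variable, and $\Gamma(e)$. There are now at most $4n$ variables. With $\Delta=3b^6$, each set $P_e\cup Q_e$ has at most $\Delta$ elements, and each variable lies in at most $\Delta$ of these sets.

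Take a large multiple of the solution in Lemma 4(ii), give every signal the value $1$, and choose the slack variables to make up the differences. This gives a positive integer vector $w$ with
$$w(P_e)=w(Q_e)\quad\text{for all }e, \tag{4}$$
where $w(P)$ denotes the sum of $w$ over $P$. For each variable $j$ and sentiment $s$, the universe will contain $w_j$ identical Tweets of *type* $(j,s)$, with sentiment $s$. We specify a noun by listing the types that contain it.

**Step 2: random triples of nouns.** Let $t=b^8$. A *draw* consists of the following independent uniform choices:

- a signal $i$ and a group $g\in[G]$;
- inequalities $e_1,\dots,e_t$;
- for each sentiment $s$ and each $r\in[t]$, one of the two sides $P_{e_r}$ and $Q_{e_r}$.

Let $Y_s$ be the union of the sides chosen for $s$. The draw *involves* the variables in $\{i\}$ and in the sets $P_{e_r}\cup Q_{e_r}$. It is *proper* if these $t+1$ sets are pairwise disjoint.

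A proper draw defines three nouns in group $g$, one for each $\sigma\in\{1,2,3\}$. Noun $\sigma$ is contained in all types $(j,s)$ with $j\in Y_s$, and also in type $(i,\sigma)$. By (4), sentiment $\sigma$ is dominant for this noun in the universe, with a lead of one Tweet.

Call a *candidate* any choice of integer multiplicities $x^s_j\in[0,K_0]$ for the types, together with real offsets $c_{g,s}$ for the padding. For a candidate and a draw, put $U_s=x^s(Y_s)+c_{g,s}$. Noun $\sigma$ is preserved exactly when $U_\sigma+x^\sigma_i>\max_{s\ne\sigma}U_s$. Let $E_\sigma$ be the event that the draw is proper and
$$\max_{s\ne\sigma}U_s-x^\sigma_i<U_\sigma\le\max_{s\ne\sigma}U_s .$$
At most one $\sigma$ has $U_\sigma>\max_{s\ne\sigma}U_s$. So for a proper draw,
$$\#\{\text{preserved nouns of the draw}\}\le1+\sum_{\sigma}\mathbf 1_{E_\sigma}. \tag{5}$$

**Step 3: for every candidate and every $\sigma$, $\mathbb P(E_\sigma)\le3b^{-3}$.** Write $x=x^\sigma$. Let $Z$ be a set of $\lceil n/b^3\rceil$ signals with the largest values of $x$, and let $\zeta$ be the smallest value of $x$ on $Z$. We have $\mathbb P(i\in Z)\le2b^{-3}$. If $i\notin Z$, then $x_i\le\zeta$. When $\zeta=0$ this rules out $E_\sigma$, so assume that $\zeta>0$.

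Call $e$ *unbalanced* if $x(Q_e)-x(P_e)\ge\zeta$. All multiplicities are nonnegative. Hence $e$ is unbalanced whenever $x$ violates inequality $e$ and $\Gamma(e)$ meets $Z$. By Lemma 4(iii) and (∗), at least $n/(4b)-n/b^3\ge n/(5b)$ inequalities are unbalanced. The number $J$ of unbalanced ones among $e_1,\dots,e_t$ is therefore binomial, with success probability at least $1/(5b)$. It follows that $\mathbb E[1/(J+1)]\le5b/t$.

Condition on everything except the sides chosen for sentiment $\sigma$ at these $J$ positions. Suppose that the draw is proper and $i\notin Z$. Then $E_\sigma$ requires $U_\sigma$ to lie in a fixed half-open interval of length at most $\zeta$, and (F2) applies. By Jensen's inequality,
$$\mathbb P(E_\sigma)\le2b^{-3}+\mathbb E\big[(J+1)^{-1/2}\big]\le2b^{-3}+\sqrt{5b/t}\le3b^{-3}.$$

**Step 4: one list of draws works for all candidates.** Encode a draw by the indicator vectors of $Y_1,Y_2,Y_3$, $i$ and $g$, and one bit that records whether it is proper. This is a point in dimension $O(n)$, and each $E_\sigma$ is a Boolean combination of five halfspaces. By (F3), the family of these events, over all candidates and all $\sigma$, has VC dimension at most $V=C_0n$, for an absolute integer $C_0$.

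Take $h=\lfloor M/100\rfloor$ independent draws. We claim that, with probability at least $0.8$, every event of the family contains fewer than $10V$ of them.

By (3), $h/V=O(b)$. We may therefore generate the draws by first taking a pool of $Vb^7$ independent draws, and then choosing $h$ of these uniformly without replacement. By Step 3 and (F3), with probability at least $0.9$ every event has frequency at most $4b^{-3}$ in the pool. Fix such a pool. The family has at most $(eb^7)^V$ traces on it. The probability that some event contains at least $10V$ of the chosen draws is thus at most
$$(eb^7)^V\binom h{10V}(4b^{-3})^{10V}\le(eb^7)^V\Big(\frac{4eh}{10Vb^3}\Big)^{10V}\le(eb^{-3})^V<0.1 .$$
This proves the claim.

**Step 5: Tweet lengths and frequencies.** Discard a draw if any of the following holds.

- It is not proper. This has probability at most $t^2\Delta^2/n=O(b^{28}/n)=o(1)$.
- It shares an involved variable with more than $L/3-1$ other draws. Two draws share a variable with probability at most $(t\Delta+1)^2/n$. The expected number of such other draws is therefore $O(b^{29})=o(L)$, and this case has probability $o(1)$.
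- Its group receives more than $L/6$ draws. The expected number of other draws in its group is at most $h/G\le L/100$, so this has probability at most $0.07$.

Each draw is discarded with probability at most $0.1$. So with probability at least $0.8$, at least $h/2$ draws remain. Fix an outcome for which this and the claim of Step 4 both hold, and let $h'\ge h/2$ be the number of remaining draws.

The nouns of the universe are the $3h'$ nouns of these draws. Each variable is involved in at most $L/3$ of the remaining draws, so each Tweet has at most $L$ nouns. Each group has at most $L/2$ nouns, and $G\theta<2$. By Lemma 2, padding makes all $3h'$ nouns decided.

**Step 6: counting.** Every sample of at most $K_0$ Tweets defines a candidate. By (5) and Step 4, it preserves at most $h'+30V$ nouns. We have $V\le2C_0bD\le2\cdot10^{-4}\epsilon M$ and $h'\ge M/400$. The fraction preserved is therefore at most
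$$\frac13+\frac{10V}{h'}\le\frac13+0.8\,\epsilon<\frac13+\epsilon .$$
Hence $K_{1/3+\epsilon}(L,\theta)>K_0$. Finally, $bD=\Omega(\epsilon M)$, $D\le M$ and $b^{-2/5}\le L^{-1/100}$, so
$$\ln K_0=\tfrac1{24}\,(bD)\,D^{-b^{-2/5}}\ln b\ge c\,\epsilon\,M^{1-L^{-1/100}}\ln L$$
for an absolute constant $c>0$. □

## References

[Alon and Vu, 1997] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1), 1997.

[Blumer *et al.*, 1989] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

[Chakaravarthy *et al.*, 2009] V. T. Chakaravarthy, V. Pandit, and Y. Sabharwal. Analysis of sampling techniques for association rule mining. In *ICDT*, 2009.

[Csóka and Grabowski, 2020] E. Csóka and Ł. Grabowski. On directed analogues of expander and hyperfinite graph sequences. arXiv:2008.08680, 2020.

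[Diakonikolas and Servedio, 2009] I. Diakonikolas and R. A. Servedio. Improved approximation of linear threshold functions. arXiv:0910.3719, 2009.

[Erdős, 1945] P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society*, 51, 1945.

[Erdős *et al.*, 1975] P. Erdős, R. L. Graham, and E. Szemerédi. On sparse graphs with dense long paths. *Computers & Mathematics with Applications*, 1, 1975.

[Feldman *et al.*, 2009] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2), 2009.

[Gale, 1956] D. Gale. Neighboring vertices on a convex polyhedron. In *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[Guo *et al.*, 2026] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[Guruswami and Raghavendra, 2009] V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39(2), 2009.

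[Håstad, 1994] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3), 1994.

[Haussler and Welzl, 1987] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

[Long and Servedio, 2013] P. M. Long and R. A. Servedio. Low-weight halfspaces for sparse Boolean vectors. In *ITCS*, 2013.

[Lovász, 1975] L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13(4), 1975.

[Muroga *et al.*, 1961] S. Muroga, I. Toda, and S. Takasu. Theory of majority decision elements. *Journal of the Franklin Institute*, 271(5), 1961.

[Palguna *et al.*, 2015] D. Palguna, V. Joshi, V. Chakaravarthy, R. Kothari, and L. V. Subramaniam. Analysis of sampling algorithms for Twitter. In *IJCAI*, 2015.

[Riondato and Upfal, 2012] M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. In *ECML PKDD*, 2012.

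[Schnitger, 1983] G. Schnitger. On depth-reduction and grates. In *FOCS*, 1983.

[Valiant, 1977] L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

[Vapnik and Chervonenkis, 1971] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.
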